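\documentclass[dvips,ss,preprint]{imsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\begin{document}

\begin{frontmatter}
\title{Uniform convergence and collapse of kernel product-limit estimators for a truncated response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Collapse of kernel product-limit estimators}

\begin{abstract}
The kernel product-limit estimator for a left-truncated response $Y$ may converge at every value of the covariate and yet reduce to a point mass at some random value. Necessary and sufficient conditions are given for its uniform consistency, for that of its quantiles and its mean, and for the usual uniform rate. With $d$ covariates, the bandwidth $n^{-1/(4+d)}$ and a truncation distribution $G$, strong uniform consistency holds if and only if $\int G^{-d/4}\,dF_Y<\infty$. Between collapse and the usual rate, the uniform error comes from one observation and has a Fr\'echet limit. Deleting about $\log n$ responses in each window restores consistency without any integrability condition and attains the minimax rate.
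\end{abstract}

\begin{keyword}[class=AMS]
\kwd[Primary ]{62G20} \kwd{62G08} \kwd{62N02}
\end{keyword}

\begin{keyword}
\kwd{Nonparametric regression} \kwd{Quantile} \kwd{Truncation} \kwd{Uniform consistency}
\end{keyword}
\tableofcontents
\end{frontmatter}

\section{Introduction}\label{intro}
Let $X$ be a covariate in $I=[0,1]^d$ and $Y$ a response with distribution function $F_Y$, conditional distribution function $F(y;x)$, conditional quantiles $q(v;x)$ and regression function $m(x)$. A variable $T$, independent of $(X,Y)$, has distribution function $G$. The observations $(X_i,Y_i,T_i)_{i\leq n}$ are independent and follow the law of $(X,Y,T)$ given $T\leq Y$. For a kernel $K$ and a bandwidth $h$, put
$$w_i(x)=K\Big(\frac{x-X_i}{h}\Big),\qquad R(y;x)=\sum_{j=1}^n w_j(x)1_{\{T_j\leq y\leq Y_j\}}.$$
The kernel product-limit estimator is, with $0/0=0$,
\begin{equation}\label{pl}
\widehat F_n(y;x)=1-\prod_{i:\,Y_i\leq y}\Big\{1-\frac{w_i(x)}{R(Y_i;x)}\Big\}.
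\end{equation}
Its mean is denoted $\widehat m_n(x)$ and its quantiles $\widehat q_n(v;x)$. Pons \cite[Section 4]{pons} considers these estimators in the model $Y=m(X)+\varepsilon$ and states their uniform consistency with no condition relating the lower tails of $T$ and $Y$. The question studied here is how much truncation a given bandwidth can bear.

Without covariate, (\ref{pl}) is the estimator of Lynden-Bell \cite{lb}. It is consistent as soon as the law of $Y$ is identifiable, and an integrability condition, $\int G^{-1}dF_Y<\infty$, only appears for its weak convergence \cite{wood,hy}. Without truncation, the uniform consistency of kernel regression requires $nh^d/\log n\to\infty$, and unbounded responses lead to sufficient conditions linking the bandwidth to their moments \cite{em}. With both features, (\ref{pl}) was studied in \cite{ig,al} and inversely weighted kernel estimators in \cite{ol,oyn}. To our knowledge, the available uniform results keep the probability of being at risk away from zero, or let the support of $T$ start strictly before that of $Y$. This excludes Gaussian errors.

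The difficulty is that a factor of (\ref{pl}) vanishes when a risk set has a single member. Such holes are rare in one sample \cite{wood,sks}, but (\ref{pl}) involves about $h^{-d}$ separate samples. Section \ref{small} gives a criterion for uniform consistency which is exact up to a constant factor in the bandwidth. For $h=n^{-\beta}$, Section \ref{power} gives necessary and sufficient conditions, with no regularity of the tails, and a Fr\'echet limit for the uniform error. Section \ref{trim} defines an estimator which needs none of these conditions and is minimax. It borrows from Lai and Ying \cite{ly}, who discard small risk sets, and from the trimmed means of robust estimation \cite{lm}. Section \ref{gauss} shows that all the regimes occur with Gaussian variables, and that Proposition 4.2 of \cite{pons} needs a further condition.

\section{Estimation above a threshold}\label{bulk}
The symbol $\Pr$ refers to the population, and $P$ and $E$ to the observations. With $\alpha=\Pr(T\leq Y)$, the law of an observation is
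$$\alpha^{-1}1_{\{t\leq y\}}\,G(dt)\,F(dy;x)\,f_X(x)\,dx.$$
The following is assumed throughout.
\begin{condition}
C1. The density $f_X$ is bounded and bounded away from zero on $I$.\\
C2. $F(y;x)$ is continuous in $(y,x)$ and $\int 1_{\{G(y)=0\}}F(dy;x)=0$ for every $x$.\\
C3. $0<h\leq1$ and $K(z)=K_0(|z|)$, where $K_0$ is nonincreasing, vanishes on $(1,\infty)$ and is normalized by $K_0(0)=K_0(0+)=1$.
\end{condition}
The second part of C2 is the usual identifiability condition. For $0<u<1$, let $y_u=\inf\{y:G(y)>u\}$ and
$$\Phi(u)=\sup_x F(y_u;x)=\sup_x\int_{G\leq u}F(dy;x),\qquad V(u)=\sup_x\int_{G>u}\frac{F(dy;x)}{G(y)},$$
the last formula being also used at $u=0$. By Dini's theorem, $F$ is uniformly continuous and $\Phi(u)\to0$ as $u\to0$. Fix $u_0$ with $\Phi(u_0)\leq1/4$, so that $\alpha\geq3u_0/4$. The letters $c$ and $C$ denote positive constants which may change from line to line. In Sections \ref{bulk} and \ref{small} they depend only on $d$, $K$, $u_0$ and the bounds in C1, and $n$ exceeds such a constant.

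Put $k=nh^d$, $\delta=k^{-1}\log n$ and
\begin{equation}\label{omega}
\omega(\delta)=\inf_{0<u<1}\omega(\delta,u),\qquad \omega(\delta,u)=\Phi(u)+\sqrt{\delta V(u)}+\delta/u.
\end{equation}
Since $V(u)\leq1/u$, we always have $\omega(\delta)\to0$ as $\delta\to0$. If $V(0)<\infty$, the choice $u=\sqrt\delta$ gives $\omega(\delta)=O(\sqrt\delta)$.

The estimator is centered at
$$F_h(y;x)=\frac{n}{\alpha\nu(x)}\int_I K\Big(\frac{x-z}h\Big)F(y;z)f_X(z)\,dz,$$
where $\nu(x)$ makes $F_h(\cdot;x)$ a distribution function, so $ck\leq\nu(x)\leq Ck$. Let
$$S_h=1-F_h,\qquad D_n=\sup_{x\in I}\sup_y|\widehat F_n-F_h|(y;x).$$
When $h\to0$, $F_h$ tends uniformly to $F$, and uniform consistency means $D_n\to0$. We omit $x$ when it is fixed. For an interval $J$, the variables
$$\widehat A(J)=\nu^{-1}\sum_iw_i1_{\{Y_i\in J\}},\qquad \widehat B(y)=\nu^{-1}R(y)$$
have means $A(J)=\int_JG\,dF_h$ and $B(y)=G(y)S_h(y)$.

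We shall use Chernoff's inequality in the following form. If $\Sigma$ is a sum of independent variables with values in $[0,z]$, then
\begin{equation}\label{chernoff}
P(\Sigma\geq a)\leq(e\,E\Sigma/a)^{a/z}.
\end{equation}

\begin{proposition}\label{event}
On an event $\Omega_n$ of probability at least $1-n^{-2}$, for all $x$, $y$ and all intervals $J$,
\begin{eqnarray}
|\widehat B(y)-B(y)|&\leq&C\{\sqrt{\delta B(y)}+\delta\},\label{eB}\\
|\widehat A(J)-A(J)|&\leq&C\{\sqrt{\delta A(J)}+\delta\},\label{eA}\\
\Big|\int_J\frac{d\widehat A}G-\int_JdF_h\Big|&\leq&C\Big\{\Big(\delta\int_J\frac{dF_h}G\Big)^{1/2}+\frac{\delta}{\inf_JG}\Big\},\label{eG}\\
\nu\widehat A(J)\geq\log n&\Longrightarrow&A(J)\geq c\delta.\label{eL}
\end{eqnarray}
\end{proposition}
\begin{proof}
Consider the functions
$$\phi(z,y,t)=K\{(x-z)/h\}\,1_J(y)\,1_{\{t\leq t_0\}}\min\{1,u/G(y)\},$$
indexed by $x$, $J$, $t_0\leq\infty$ and $u\in(0,1]$, and write $1_J$ as a product of indicators of two half-lines. Each of the five factors ranges over a class covered by $n^C$ brackets with values in $[0,1]$ and $L^1(P)$-size at most $1/(5n)$. For the kernel, take $K_0\{(|x'-z|\pm\eta)_+/h\}$ with $\eta=c/n$ and $x'$ in an $\eta$-net. The other four classes are totally ordered, and it suffices to group their members by their means.

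The products are therefore covered by $n^C$ brackets of size $1/n$. Bernstein's inequality for the ends of the brackets gives, outside an event of probability $n^{-2}/2$ and for all $\phi$,
$$\Big|\sum_i\phi(X_i,Y_i,T_i)-nE\phi\Big|\leq C\{(nE\phi^2\log n)^{1/2}+\log n\}.$$
As $K^2\leq K$, this yields (\ref{eB}) and (\ref{eA}) with $u=1$, and (\ref{eG}) with $u=\inf_JG$. If $nE\phi\leq c\log n$, then by (\ref{chernoff}) the sum for the upper end of its bracket reaches $\log n$ with probability at most $(2ec)^{\log n}$. For a small $c$, a union bound gives (\ref{eL}).
\end{proof}

The level sets of a monotone function $\psi\geq0$ on $J$ are intervals. Integrating (\ref{eA}) over the levels gives
\begin{equation}\label{layer}
\int_J\psi\,d\widehat A\leq C\Big\{\int_J\psi G\,dF_h+\delta\sup_J\psi\Big\}.
\end{equation}
For a threshold $y_0$, let $\widehat S^{y_0}(y)=\prod_{y_0<Y_i\leq y}\{1-w_i/R(Y_i)\}$.

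\begin{proposition}\label{above}
On $\Omega_n$, for every $x$ and every $y_0$ with $G(y_0)>0$,
$$\sup_y|\widehat S^{y_0}(y)-S_h(y)|\leq C\rho,\qquad \rho=F_h(y_0)+\Big(\delta\int_{y_0}^\infty\frac{dF_h}G\Big)^{1/2}+\frac\delta{G(y_0)}.$$
\end{proposition}
\begin{proof}
We may assume that $\rho$ is below a small constant, and then $\delta\leq2\rho^2$. Choose $y_0<y_1<y_2$ with $S_h(y_1)=1/2$ and $S_h(y_2)=\rho$. As $\Phi(u_0)\leq1/4$, we have $G(y_1)>u_0$.

On $(y_0,y_2]$ it follows that $\delta/B\leq C\rho$. By (\ref{eB}), on this interval $\widehat B\geq B/2$, $|\widehat B^{-1}-B^{-1}|\leq C\sqrt\delta B^{-3/2}$ and $w_i/R(Y_i)\leq C\delta/B(Y_i)\leq1/2$. Expanding the logarithm, for $y_0<y\leq y_2$,
\begin{equation}\label{log}
\Big|\log\widehat S^{y_0}(y)+\int_{(y_0,y]}\frac{d\widehat A}B\Big|\leq C\sqrt\delta\int_{(y_0,y]}B^{-3/2}d\widehat A.
\end{equation}
Apply (\ref{layer}) with $\psi=G^{-3/2}$ below $y_1$ and with $\psi=S_h^{-3/2}$ above $y_1$. The right side of (\ref{log}) is at most
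$$C\sqrt\delta\Big\{\int_{y_0}^\infty\frac{dF_h}{\sqrt G}+\frac{\delta}{G(y_0)^{3/2}}+\frac1{S_h(y)^{1/2}}+\frac{\delta}{S_h(y)^{3/2}}\Big\}\leq\frac{C\rho}{S_h(y)}.$$

By (\ref{eG}), $L(y)=\int_{(y_0,y]}(G^{-1}d\widehat A-dF_h)$ is bounded by $C\rho$. An integration by parts gives
$$\Big|\int_{(y_0,y]}\frac{d\widehat A}B-\log\frac{S_h(y_0)}{S_h(y)}\Big|=\Big|\int_{(y_0,y]}\frac{dL}{S_h}\Big|\leq\frac{C\rho}{S_h(y)}.$$
Hence $|\log(\widehat S^{y_0}/S_h)|\leq C\rho/S_h\leq C$ on $(y_0,y_2]$, which proves the bound there. Below $y_0$ the error is at most $F_h(y_0)$. Above $y_2$ both functions are at most $C\rho$, by monotonicity.
\end{proof}

We have $\sup_y|1-\widehat F_n-\widehat S^{y_0}|=\widehat F_n(y_0)$. With $y_0=y_u$, for which $G(y_u)\geq u$, we obtain on $\Omega_n$, for all $x$ and $u$,
\begin{equation}\label{reduce}
\Big|\sup_y|\widehat F_n-F_h|(y;x)-\widehat F_n(y_u;x)\Big|\leq C\omega(\delta,u).
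\end{equation}
It remains to study the mass which the estimator puts below $y_u$.

\section{Error due to the smallest responses}\label{small}
Divide $I$ into equal cubes, called cells, with a side between $ch$ and $h$. The side is chosen so that $K\{2(x-z)/h\}\geq1/2$ whenever $x$ and $z$ are in the same cell. A ball of radius $h$ meets at most $C$ cells. Define
$$\Psi_n(t)=nE\exp\{-tkG(Y_1)\}.$$
The small responses may be concentrated in a few cells, so the union bounds are taken over the observations.

\begin{proposition}\label{largest}
Let $Z_i=\zeta(X_i,Y_i)\geq0$ and $a,\lambda>0$. Suppose that $2nE[Z_11_{\{X_1\in Q\}}]\leq ae^{-1-\lambda}$ for every cell $Q$. Then
$$P\Big(\max_Q\sum_{i\leq2n,\,X_i\in Q}Z_i>2a\Big)\leq2e^\lambda nEe^{-\lambda a/Z_1}.$$
\end{proposition}
\begin{proof}
If a sum exceeds $2a$, let $Z_i$ be its largest term. Either $Z_i\geq a$, or the other terms of the cell of $X_i$ which are at most $Z_i$ have a sum larger than $a$. Given the $i$th observation, this event has probability at most $e^\lambda e^{-\lambda a/Z_i}$: the bound is trivial if $Z_i\geq a$, and follows from (\ref{chernoff}) otherwise. Sum over $i$.
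\end{proof}

\begin{theorem}\label{master}
For every $r\geq\omega(\delta)$,
$$P(D_n>Cr)\leq C\Psi_n(cr)+n^{-2}.$$
\end{theorem}
\begin{proof}
We may assume $r\leq1/8$. Choose $u$ with $\omega(\delta,u)\leq2r$, so that $\Phi(u)\leq1/4$.

Let $\mathcal A_n$ be the following event: for every $i\leq2n$ with $G(Y_i)\leq u$ and every cell $Q$ within distance $h$ of $X_i$, at least $c_0kG(Y_i)$ indices $j\leq n$, $j\neq i$, satisfy $X_j\in Q$ and $T_j\leq Y_i\leq Y_j$. Given the $i$th observation, this number is binomial. Since $F(Y_i;z)\leq1/4$ for all $z$, its mean is at least $2c_0kG(Y_i)$ for a suitable $c_0$. The binomial lower tail bound gives
\begin{equation}\label{An}
P(\mathcal A_n^c)\leq C\Psi_n(c).
\end{equation}
On $\mathcal A_n$, counting only the cell of $x$,
\begin{equation}\label{risk}
R(Y_i;x)\geq c_0kG(Y_i)/2\quad\mbox{if }w_i(x)>0\mbox{ and }G(Y_i)\leq u.
\end{equation}

For $Z_i=1_{\{G(Y_i)\leq u\}}/G(Y_i)$ we have $2nE[Z_11_{\{X_1\in Q\}}]\leq Ck\Phi(u)$. By Proposition \ref{largest} with $\lambda=1$, all the cell sums are at most $Crk$ on an event $\mathcal B_n$ such that $P(\mathcal B_n^c)\leq C\Psi_n(r)$. On $\mathcal A_n\cap\mathcal B_n$, for all $x$,
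$$\widehat F_n(y_u;x)\leq\sum_{Y_i\leq y_u}\frac{w_i(x)}{R(Y_i;x)}\leq Cr,$$
and (\ref{reduce}) ends the proof.
\end{proof}

The proof has two further consequences. First, the same event $\mathcal A_n\cap\mathcal B_n$ serves for every sample size in $[n,2n]$ and every bandwidth in $[h/2,h]$. This will give the almost sure results.

Second, for one fixed $x$ only the observations of at most $C$ cells enter the union bounds. Then $\Psi_n(cr)$ is replaced by
$$Ck\sup_z\int Ge^{-crkG}F(dy;z)\leq Cr^{-1}\Phi(k^{-1/2})+Cke^{-cr\sqrt k}.$$
So the estimator is consistent at every fixed $x$ when $h\to0$ and $\delta\to0$, whatever the truncation.

For the converse results, let
$$N_i=\#\{j\leq n:\ |X_j-X_i|\leq h,\ T_j\leq Y_i\}.$$
If $N_i=1$, then $\widehat F_n(\cdot;X_i)$ is the unit mass at $Y_i$, and we say that the estimator \emph{collapses} at $X_i$. In general,
\begin{equation}\label{jump}
D_n\geq1/(4N_i).
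\end{equation}
Indeed, if $\widehat F_n(Y_i-;X_i)\leq1/2$, the jump at $Y_i$ is at least $1/(2N_i)$. Otherwise a mass $1/2$ is carried by fewer than $N_i$ atoms. In both cases there is a jump of at least $1/(2N_i)$, whereas $F_h$ is continuous.

\begin{proposition}\label{collapse}
There is a constant $t_2$ with the following property. For $h\leq c$ and a Borel set $U\subset I$, let $\Psi=nE[1_{\{X_1\in U\}}\exp\{-t_2kG(Y_1)\}]$. The estimator collapses at some $X_i\in U$ with probability at least $\Psi/\{(1+Ch^d)\Psi+C\}$.
\end{proposition}
\begin{proof}
Let $Q^+$ be the closed $h$-neighbourhood of a cell $Q$, and
$$\pi_Q(y)=P(X_1\in Q^+,\,T_1\leq y)\leq Ch^dG(y).$$
Let $H_Q$ be the event that, for some $i$ with $X_i\in Q\cap U$, no $j\neq i$ satisfies $X_j\in Q^+$ and $T_j\leq Y_i$. It implies a collapse. The index $i$ is unique, hence
$$P(H_Q)=nE[1_{\{X_1\in Q\cap U\}}\{1-\pi_Q(Y_1)\}^{n-1}],$$
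and $H=\sum_Q1_{H_Q}$ satisfies $EH\geq\Psi$ for a suitable $t_2$.

If $Q^+$ and $Q'^+$ are disjoint, $P(H_Q\cap H_{Q'})$ equals
$$n(n-1)E[1_{\{X_1\in Q\cap U,\,X_2\in Q'\cap U\}}\{1-\pi_Q(Y_1)-\pi_{Q'}(Y_2)\}^{n-2}],$$
which is at most $(1+Ch^d)P(H_Q)P(H_{Q'})$. For each $Q$ at most $C$ cells $Q'$ remain, and for them we use the bound $P(H_Q)$. Thus $EH^2\leq(1+Ch^d)(EH)^2+CEH$, and the result follows from $P(H>0)\geq(EH)^2/EH^2$.
\end{proof}

\begin{theorem}\label{general}
Let $h\to0$ and $nh^d/\log n\to\infty$. There are constants $t_1,t_2>0$ such that
$$\Psi_n(t_1)\to0\quad\Longrightarrow\quad\sup_{x,y}|\widehat F_n-F|\stackrel P\to0\quad\Longrightarrow\quad\Psi_n(t_2)\to0.$$
If $\Psi_n(t_2)\to\infty$, the estimator collapses with probability tending to one.
\end{theorem}
\begin{proof}
In the proof of Theorem \ref{master}, choose $u$ with $\omega(\delta,u)\to0$. For a fixed $r>0$ and large $n$, Proposition \ref{largest} then applies with $a=rk$ and $\lambda=1/r$. Together with (\ref{An}), it gives
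$$P(D_n>Cr)\leq C\Psi_n(c)+2e^{1/r}\Psi_n(1)+n^{-2}.$$
Take $t_1=\min(c,1)$. The other assertions follow from Proposition \ref{collapse} and (\ref{jump}).
\end{proof}

\section{Necessary and sufficient conditions for a power bandwidth}\label{power}
In this section $h=n^{-\beta}$ with $0<\beta<1/d$. Put $p=1/(1-\beta d)>1$, so that $k=n^{1/p}$.

\begin{theorem}\label{iff}
(i) $\widehat F_n$ converges uniformly to $F$ in probability if and only if $\Pr\{G(Y)\leq u\}=o(u^{p-1})$ as $u\to0$.

(ii) It converges uniformly almost surely if and only if
\begin{equation}\label{int1}
\int G^{1-p}\,dF_Y<\infty.
\end{equation}
Otherwise, almost surely, it collapses for infinitely many $n$. If $0<v<1$ and the quantile $q(v;x)$ is unique for every $x$, then (\ref{int1}) is also necessary and sufficient for $\sup_x|\widehat q_n-q|(v;x)\to0$ almost surely.

(iii) Let the laws $F(\cdot;x)$ be uniformly integrable and $\int_0^\infty y^pdF_Y<\infty$. Then $\sup_x|\widehat m_n-m|\to0$ almost surely if and only if
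\begin{equation}\label{int2}
\int(1+|y|)^pG^{1-p}(y)\,dF_Y(y)<\infty.
\end{equation}

(iv) Let $V(0)<\infty$. Then $D_n=O(\sqrt\delta)$ almost surely if and only if
\begin{equation}\label{int3}
\int G^{1-2p}\{\log(e/G)\}^{-p}\,dF_Y<\infty.
\end{equation}
Otherwise $\limsup D_n/\sqrt\delta=\infty$ almost surely.
\end{theorem}
\begin{proof}
(i) The law of $Y_1$ is $\alpha^{-1}G\,dF_Y$. By a dyadic decomposition, the condition is equivalent to $P\{G(Y_1)\leq u\}=o(u^p)$. For any $t>0$, this is equivalent to $\Psi_n(t)\to0$, because
$$ne^{-t}P\{kG(Y_1)\leq1\}\leq\Psi_n(t)=\int_0^\infty e^{-z}\,nP\{tkG(Y_1)\leq z\}\,dz.$$
Theorem \ref{general} applies.

\smallskip
The other parts use an alternative. Let $a_n$ be $k$ or $(k\log n)^{1/2}$, so that $a_{2n}\geq\theta a_n$ for some $\theta>1$. The function $n(z)=\#\{n:a_n\leq z\}$ satisfies
$$n(\theta z)\leq2n(z)+1,\qquad\sum_l2^l\exp(-ta_{2^l}/z)\leq C_t\{1+n(z)\}.$$
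Let $Z_i=\zeta(Y_i)$ be finite and nonnegative. If $En(Z_1)<\infty$, then
\begin{equation}\label{sum}
\sum_l2^lE\exp(-ta_{2^l}/Z_1)<\infty\quad\mbox{for every }t>0.
\end{equation}
If $En(Z_1)=\infty$, then $\sum_nP(\eta Z_n\geq a_n)=\infty$ for every $\eta\in(0,1)$, so
$$\tau=\min\{n\geq n_0:\ \eta Z_n\geq a_n\}$$
is almost surely finite. For large $n_0$, given $\tau=n$ and the $n$th observation, the earlier observations are independent and their laws are at most twice the original one. At the sample size $\tau$, therefore,
\begin{equation}\label{stop}
E(N_\tau-1\mid\tau,X_\tau,Y_\tau)\leq CkG(Y_\tau).
\end{equation}

\smallskip
(ii) Take $Z_i=1/G(Y_i)$ and $a_n=k$. Then $En(Z_1)<\infty$ is (\ref{int1}). If it holds, (\ref{sum}) shows that for every fixed $r$, almost surely, $\mathcal A_n\cap\mathcal B_n$ occurs for all large $n=2^l$. Also $\Omega_n$ occurs for all large $n$. By the first remark after Theorem \ref{master}, $D_n\to0$. The quantiles converge uniformly by continuity, uniqueness and compactness of $I$.

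If (\ref{int1}) fails, (\ref{stop}) gives $P(N_\tau>1)\leq C\eta$. As $\eta$ and $n_0$ are arbitrary, there are almost surely infinitely many $n$ with a collapse at $X_n$ and $G(Y_n)\leq1/k$. Along them $\widehat q_n(v;X_n)=Y_n$ and $F(Y_n;X_n)\to0$. By the uniform continuity of $F$, $Y_n$ stays away from $q(v;X_n)$.

\smallskip
(iii) If $Y_i<Y_j$ are consecutive responses with positive weights at $x$, then $R(Y_j)\geq R(Y_i)-w_i$. So $\{1-\widehat F_n(Y_i-)\}/R(Y_i)$ is nonincreasing along these responses, and the jumps satisfy
\begin{equation}\label{mass}
\Delta\widehat F_n(Y_i;x)\leq w_i(x)/R(y;x)\quad\mbox{for all }y\leq Y_i.
\end{equation}
Suppose (\ref{int1}). Use (\ref{An}) and (\ref{risk}) with $u=u_0$ below $y_{u_0}$, and (\ref{mass}) and (\ref{eB}) with $y=y_{u_0}$ above it. Almost surely, for large $n$ and all $i$ and $x$,
\begin{equation}\label{dom}
\Delta\widehat F_n(Y_i;x)\leq Cw_i(x)/\{kG(Y_i)\}.
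\end{equation}
Under (\ref{int2}), fix $\eta>0$ and take $Z_i=|Y_i|1_{\{|Y_i|>M\}}/G(Y_i)$, so that $EZ_1^p<\infty$. By uniform integrability, Proposition \ref{largest} applies with $a=\eta k$ and $\lambda=1$ when $M$ is large. With (\ref{sum}) and (\ref{dom}), it gives
$$\limsup_n\sup_x\int_{|y|>M}|y|\,\widehat F_n(dy;x)\leq C\eta\quad\mbox{almost surely}.$$
Together with (ii), this proves the convergence of $\widehat m_n$.

Conversely, if (\ref{int1}) fails, the argument for the quantile applies to the mean, since $F(m(x);x)$ is continuous and positive on $I$. Suppose that (\ref{int1}) holds and (\ref{int2}) fails. Then $Z_i=\max(-Y_i,0)/G(Y_i)$ has $EZ_1^p=\infty$, and we define $\tau$ with $a_n=k$. For large $n_0$, with probability at least $1/2$, all the following hold at $n=\tau$:
$$kG(Y_\tau)\geq1,\quad D_n\leq\frac14,\quad N_\tau\leq CkG(Y_\tau),\quad\sum_{j<\tau}\frac{w_j(X_\tau)|Y_j|}{kG(Y_j)}\leq C,$$
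as well as (\ref{dom}). Indeed the first two inequalities and (\ref{dom}) hold almost surely for large $n$. The other two follow from Markov's inequality given $\tau$ and the $\tau$th observation, with $C$ independent of $\eta$.

On this event $Y_\tau\leq-kG(Y_\tau)/\eta\leq-1/\eta$. For small $\eta$, the jump of $\widehat F_n(\cdot;X_\tau)$ at $Y_\tau$ is then at least $1/(2N_\tau)$, so $\widehat m_n(X_\tau)\leq C-c/\eta$. As $m$ is bounded and $n_0$ is arbitrary, there is no almost sure uniform convergence.

\smallskip
(iv) Take $Z_i=1/G(Y_i)$ and $a_n=(k\log n)^{1/2}=k\sqrt\delta$. Then $n(z)\asymp z^{2p}(\log z)^{-p}$ for large $z$, and $En(Z_1)<\infty$ is (\ref{int3}). If it holds, argue as in (ii) with $r=C\sqrt\delta\geq\omega(\delta)$. If it fails, (\ref{stop}) gives $N_\tau\leq1+(\eta/\delta)^{1/2}$ with probability at least $1-C\sqrt\eta$. Then (\ref{jump}) gives $D_\tau/\sqrt\delta\geq1/\{4(\sqrt\delta+\sqrt\eta)\}$, where $\eta$ and $n_0$ are arbitrary.
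\end{proof}

Between (\ref{int1}) and (\ref{int3}), the uniform error is determined by one observation. Let
$$\xi_i=\frac{\alpha}{f_X(X_i)\,G(Y_i)\int K}.$$

\begin{theorem}\label{frechet}
Let $f_X$ be continuous, and let $\Phi(u)$ and $\Pr\{G(Y)\leq u\}$ both be $u^{\kappa+o(1)}$ as $u\to0$, with $p-1<\kappa<2p-1$. Then
$$\frac{kD_n}{\max_{i\leq n}\xi_i}\stackrel P\to1,\qquad \max_{i\leq n}\xi_i=n^{1/(1+\kappa)+o_P(1)}.$$
If moreover the tail of $\xi_1$ is regularly varying and $nP(\xi_1>b_n)\to1$, then
$$P(kD_n\leq b_nz)\to\exp(-z^{-1-\kappa}),\qquad z>0.$$
\end{theorem}
\begin{proof}
Put $\gamma=1/(1+\kappa)$, so that $1/(2p)<\gamma<1/p$. We have $P\{G(Y_1)\leq u\}=u^{1+\kappa+o(1)}$, which gives the order of $\max\xi_i$. Also $V(u)\leq u^{-(1-\kappa)_++o(1)}$. The choice $u=\delta^{\max(1/2,\gamma)}$ in (\ref{omega}) gives $k\omega(\delta)\leq n^{\max(1/2,\gamma)/p+o(1)}$. We can thus choose $\gamma'<\gamma$ such that $k\omega(\delta)\leq n^{\gamma'}$ for large $n$ and $2(1-\gamma'/\gamma)<\beta$.

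Call an observation extreme if $G(Y_i)\leq n^{-\gamma'}$. The expected number of extreme observations with $X_i$ in a set of volume $v$ is at most $vn^{1-\gamma'/\gamma+o(1)}$. With probability tending to one, no two of them are within distance $2h$ of each other, none is within $2h$ of the boundary of $I$, and one of them realizes $\max\xi_i$.

Now take $u$ with $\omega(\delta,u)\leq2\omega(\delta)$, which forces $u\geq n^{-\gamma'}$. Since $\gamma<1/p$, $\min_iG(Y_i)/\delta\to\infty$ in probability. By (\ref{eB}), uniformly in $x$ and in $Y_i\leq y_u$,
$$R(Y_i;x)=\{1+o_P(1)\}\,\nu(x)G(Y_i).$$
Apply Proposition \ref{largest} to $Z_i=1_{\{n^{-\gamma'}<G(Y_i)\leq u\}}/G(Y_i)$, with $a=2n^{\gamma'}\log n$ and $\lambda=1$. Uniformly in $x$, we get
$$\sum_{Y_i\leq y_u}\frac{w_i(x)}{R(Y_i;x)}=\{1+o_P(1)\}\max_{i\ {\rm extreme}}\frac{w_i(x)}{\nu(x)G(Y_i)}+O_P\Big(\frac{n^{\gamma'}\log n}k\Big).$$
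This sum tends uniformly to zero, so it is equivalent to $\widehat F_n(y_u;x)$.

If $i$ is extreme and $w_i(x)>0$, then $\nu(x)\sim k\alpha^{-1}f_X(X_i)\int K$, and $\sup_xw_i(x)=1$. The first assertion follows from (\ref{reduce}). The last one follows from $\{1-P(\xi_1>b_nz)\}^n\to\exp(-z^{-1-\kappa})$.
\end{proof}

\section{Deletion of the smallest responses}\label{trim}
In each window, delete the smallest responses until their total weight reaches $\log n$. Precisely, let
\begin{eqnarray*}
y_-(x)&=&\inf\Big\{y:\sum_{Y_i\leq y}w_i(x)\geq\log n\Big\},\\
y_+(x)&=&\sup\Big\{y:\sum_{Y_i\geq y}w_i(x)\geq\log n\Big\},
\end{eqnarray*}
and define
$$\widetilde F_n(y;x)=1-\widehat S^{y_-(x)}(y),\qquad\widetilde m_n(x)=\int\min\{y,y_+(x)\}\,\widetilde F_n(dy;x).$$
Both are set to zero if the total weight is less than $\log n$. They use no knowledge of the tails, and the bandwidth is again arbitrary.

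\begin{theorem}\label{repair}
On $\Omega_n$, with $C$ as in Section \ref{bulk},
$$\sup_{x,y}|\widetilde F_n-F_h|\leq C\omega(\delta).$$
If $h\to0$ and $nh^d/\log n\to\infty$, then $\widetilde F_n$ converges uniformly to $F$ almost surely. So does $\widetilde m_n$ to $m$ if the laws $F(\cdot;x)$ are uniformly integrable.
\end{theorem}
\begin{proof}
We may assume that $\omega(\delta)$, hence $\delta$, is small. By (\ref{eA}) the total weight then exceeds $\log n+1$. The deleted weight lies between $\log n$ and $\log n+1$, so (\ref{eA}) and (\ref{eL}) give
$$c\delta\leq\int_{-\infty}^{y_-}G\,dF_h\leq C\delta.$$
For every $u$, it follows that
$$F_h(y_-)\leq\Phi(u)+\frac{C\delta}u,\qquad\frac\delta{G(y_-)}\leq CF_h(y_-).$$
Moreover $\delta\int_{y_-}^\infty G^{-1}dF_h\leq\delta V(u)+\Phi(u)\delta/G(y_-)$. Thus $\rho\leq C\omega(\delta,u)$ in Proposition \ref{above}, which proves the assertions on $\widetilde F_n$.

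For the mean, let $y_1$ be a median of $F_h$. As $F_h(y_-)\to0$ uniformly, $\delta/B\to0$ on $(y_-,y_1]$, and $\widehat B\geq G/4$ there. Inequality (\ref{mass}) holds for the reduced sample. Applied with $y=y_1$, it extends the bound $d\widetilde F_n\leq CG^{-1}d\widehat A$ to the whole line.

By (\ref{eA}) and (\ref{eL}), $y_+>y_1$ and $c\delta\leq S_h(y_+)\leq C\delta$. Let $M$ be large. If $y_-<-M$, apply (\ref{layer}) to $|y|/G(y)$ on $(y_-,-M)$. If $y_+>M$, apply it to $\min(y,y_+)$ on $(M,\infty)$. The terms $\delta\sup\psi$ are at most $C|y_-|F_h(y_-)$ and $Cy_+S_h(y_+)$ respectively, hence
$$\int\{|\min(y,y_+)|-M\}_+\,d\widetilde F_n\leq C\int_{|y|>M}|y|\,dF_h.$$
The part of $\min(y,y_+)$ clipped at $\pm M$ contributes an error of at most $CM\omega(\delta)$. Finally, uniform integrability gives $\int\min(y,y_+)\,dF_h\to m$ uniformly. Let $n$ and then $M$ tend to infinity.
\end{proof}

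In particular $\widetilde F_n$ has the usual rate $\sqrt\delta$ as soon as $V(0)<\infty$, without (\ref{int3}). The modulus $\omega$ cannot be improved in the nonparametric model. Fix $G$, a number $0<s\leq1$ and a continuous distribution function $F_0$ such that $\int G^{-\epsilon}dF_0<\infty$ for some $\epsilon>0$. Let $\mathcal P$ be the set of laws of $(X,Y)$ with
$$\tfrac12\leq f_X\leq2,\quad F(dy;x)\leq2F_0(dy),\quad|F(y;x)-F(y;x')|\leq|x-x'|^s.$$
Let $\Phi_0$, $V_0$ and $\omega_0$ correspond to $F(\cdot;x)\equiv F_0$. The function $\omega_0$ is concave and nondecreasing, so the equation
$$h^s=\omega_0\{\log n/(nh^d)\}$$
has a unique solution $h_n$. If $\Phi_0(u)\asymp u^\kappa$, then $\omega_0(\delta)$ has the order $\delta^{1/2}$, $\{\delta\log(1/\delta)\}^{1/2}$ or $\delta^{\kappa/(1+\kappa)}$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. The corresponding orders of $h_n^s$ are
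$$\Big(\frac{\log n}n\Big)^{s/(2s+d)},\qquad\Big(\frac{\log^2n}n\Big)^{s/(2s+d)},\qquad\Big(\frac{\log n}n\Big)^{s/(s+s/\kappa+d)}.$$

\begin{theorem}\label{minimax}
(i) The minimax risk over all estimators $F_n^*$ satisfies
$$\inf_{F_n^*}\sup_{\mathcal P}E\sup_{x,y}|F_n^*-F|\asymp h_n^s,$$
and $\widetilde F_n$ attains this order with the bandwidth $h_n$.

(ii) If $\Phi_0(u)\asymp u^\kappa$ with $\kappa<1+d/s$, then
$$\inf_{0<h\leq1}\sup_{\mathcal P}E\sup_{x,y}|\widehat F_n-F|\geq cn^{-s\kappa/\{(1+\kappa)(s+d)\}},$$
which exceeds $h_n^s$ by a power of $n$.
\end{theorem}
\begin{proof}
(i) On $\mathcal P$ we have $\omega\leq2\omega_0$ and $|F_h-F|\leq h^s$, and $u_0$ can be chosen uniformly. The upper bound follows from Theorem \ref{repair}.

For the lower bound, let $h=h_n$. As $\Phi_0(u)\leq Cu^\epsilon$, we have $h\leq Cn^{-c}$, and $\delta\leq h^s\to0$. Choose $u$ so that $\phi=\min(1,u/G)$ satisfies $\int\phi^2G\,dF_0=\delta$. Then
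$$\mu=\int\phi\,dF_0=\Phi_0(u)+uV_0(u)\geq\delta/u,$$
hence $h^s\leq\omega_0(\delta,u)\leq3\mu$. Let $y_1$ be a median of $F_0$. Since $\phi$ is nonincreasing, $\int_{-\infty}^{y_1}\phi\,dF_0\geq\mu/2$. For a small $\eta>0$, let $\phi_1$ be the multiple of $\phi1_{(-\infty,y_1]}$ with $\int\phi_1dF_0=\eta h^s$. Then $\phi_1\leq6\eta\phi$.

Take $\ell\geq ch^{-d}$ disjoint balls in $I$, with radius $h$ and centers $x_j$. Put $\psi_j(x)=(1-|x-x_j|/h)_+$ and $\psi_0=0$. Let the $j$th law of $(X,Y)$ be proportional to $\{1-\psi_j(x)\phi_1(y)\}F_0(dy)\,dx$. Its conditional distribution function satisfies
$$F_j(y;x)-F_0(y)=\frac{\psi_j(x)}{1-\eta h^s\psi_j(x)}\Big\{\eta h^sF_0(y)-\int_{-\infty}^y\phi_1\,dF_0\Big\}.$$
For small $\eta$ these laws belong to $\mathcal P$. Evaluation at the points $(y_1,x_j)$ shows that their mutual distances are at least $\eta h^s/2$.

The law $P_j$ of an observation has a density proportional to $1-\psi_j\phi_1$ with respect to $P_0$. The Kullback--Leibler divergence between the samples is therefore at most
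$$n\chi^2(P_j,P_0)\leq Cnh^d\int\phi_1^2G\,dF_0\leq C\eta^2\log n,$$
which is less than $(\log\ell)/10$ for small $\eta$. By \cite[Theorem 2.5]{tsy}, if $\ell+1\geq3$ hypotheses have mutual distances at least $2\Delta$ and divergences from the first at most $(\log\ell)/10$, every estimator errs by at least $\Delta$ under one of them, with a probability bounded away from zero. This proves (i).

\smallskip
(ii) Let $\gamma=1/(1+\kappa)$ and define $h_*$ by $nh_*^{s+d}=n^\gamma$. The claimed bound is $ch_*^s$, and the orders displayed above show that $h_*/h_n$ grows as a power of $n$. Let $M$ be a large constant and let $X$ be uniform.

If $h\leq Mh_*$, take $F\equiv F_0$. Then $P\{G(Y_1)\leq u\}\asymp u^{1+\kappa}$, so with probability at least $c$ exactly one index $i$ has $G(Y_i)\leq n^{-\gamma}$. Given this event and the $i$th observation, the mean of $N_i-1$ is at most $Ckn^{-\gamma}\leq CM^dh_*^{-s}$. Markov's inequality and (\ref{jump}) give the bound.

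If $h>Mh_*$, take $F(dy;x)=\{1+d^{-1/2}|x|^s\,{\rm sign}(y_1-y)\}F_0(dy)$. Then $(F_h-F)(y_1;0)=c_1h^s$ with $c_1>0$. Apply Theorem \ref{master} with $r=c_2h^s$ for a small $c_2$, which is allowed because $\omega(\delta)\leq2h_n^s\leq r$. Here
$$\Psi_n(cr)\leq Cn(rk)^{-1-\kappa}\leq CM^{-(s+d)(1+\kappa)}.$$
For large $M$, $D_n\leq c_1h^s/2$ with probability at least $1/2$, and the error is then at least $c_1h^s/2$.
\end{proof}

\section{Regression with Gaussian errors}\label{gauss}
Let $Y=m(X)+\varepsilon$, where $m$ and $f_X$ are continuous and $\varepsilon$ is independent of $X$ with law $N(0,\sigma^2)$. Let $T$ be Gaussian with variance $\sigma_T^2$ and put $\kappa=\sigma_T^2/\sigma^2$. By Mills' ratio, $d\log F(y;x)/d\log G(y)\to\kappa$ as $y\to-\infty$, uniformly in $x$. So $F(y_u;x)$ is regularly varying in $u$ with index $\kappa$, uniformly in $x$, and the tail of $\xi_1$ is regularly varying with index $-1-\kappa$. The usual bandwidth $h=n^{-1/(4+d)}$ has $p=1+d/4$, and there are three regimes.

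If $\kappa>1+d/2$, then $D_n=O(\sqrt\delta)$ almost surely, as without truncation.

If $d/4<\kappa<1+d/2$, the estimators $\widehat F_n$, $\widehat q_n(v;\cdot)$ and $\widehat m_n$ are almost surely uniformly consistent. The error $D_n$ has the Fr\'echet limit of Theorem \ref{frechet} and exceeds $\sqrt\delta$ by a power of $n$. A band for $F_h$ with a width of order $\sqrt\delta$ around $\widehat F_n$ has a coverage tending to zero. This holds even for $\kappa>1$, where the variance integral $V(0)$ is finite.

If $\kappa<d/4$, Proposition \ref{collapse} shows that in any fixed sub-cube of $I$ the estimator collapses with probability tending to one. For fixed $u>0$, a collapse with $G(Y_i)\geq u$ has probability at most $n\exp\{-ck\min(u,u_0)\}\to0$. The infimum of $\widehat m_n$ over the sub-cube therefore tends to $-\infty$ in probability. For $d=1$ this happens whenever $\sigma_T<\sigma/2$. With smooth $m$ and $f_X$, Condition 4.1 of \cite{pons} is satisfied, so the uniform consistency of $\widehat F_n$ and $\widehat m_n$ stated in Proposition 4.2 of that paper fails.

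Finally let $T$ be a Cauchy variable. Then $G(y)\asymp1/|y|$ at $-\infty$, and Laplace's method gives $-\log Ee^{-tG(Y_1)}\asymp t^{2/3}$ as $t\to\infty$. Among the bandwidths of Theorem \ref{general}, $\widehat F_n$ is uniformly consistent if $nh^d\geq C(\log n)^{3/2}$, and it collapses with probability tending to one if $nh^d\leq c(\log n)^{3/2}$. Here $\max_i1/G(Y_i)$ is only of order $(\log n)^{1/2}$, so the collapse is due to empty risk sets and not to large inverse weights. In all these cases, $\widetilde F_n$ and $\widetilde m_n$ are almost surely uniformly consistent.

\end{document}
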